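# HIGHER ORDER ASYMPTOTICS OF THE MINIMAX RISK FOR BINARY IMAGES IN BERNOULLI NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary image on $N\times N$ pixels is observed after each pixel has been inverted independently with a known probability $0<p<1/2$. For images with discrete isoperimetric ratio less than $\mu$, Götze and Zalesky placed the minimax misclassification risk between multiples of $N^{-1}$ and $N^{-1}\log N$. For fixed $p$ and $\mu>8$ we determine this risk up to $o(N^{-1})$. It is the sum of three explicit terms, of orders $N^{-1}\sqrt{\log N}$, $N^{-1}\sqrt{\log\log N}$ and $N^{-1}$. The coefficient of the last term oscillates and has no limit. The expansion follows from a formula in terms of binomial probabilities, whose error is $O(N^{-1}(\log N)^{-1/4}(\log\log N)^2)$. The exponent $1/4$ cannot be improved. All three terms are attained by an estimator which does not depend on $\mu$, needs $N^{2+o(1)}$ operations, and tolerates unequal error probabilities bounded by $p$.

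*Mathematics Subject Classification.* Primary 62G05; secondary 62C20, 62M40.

*Key words and phrases.* Binary images, Bernoulli noise, minimax risk, asymptotic expansion, discrete isoperimetric inequality.

## 1. Introduction.

Recovering a black and white picture from noisy pixels is a basic problem of statistical image analysis. We consider the Bernoulli model of Greig *et al.* (1989) and assume only that the picture has a short boundary. Götze and Zalesky (1996) studied the class of images with isoperimetric ratio less than $\mu$. They showed that linear averaging has risk at most $c_p\mu N^{-1}\log N$ on this class. They also showed that, for $\mu>20$ and large $N$, every estimator has maximal risk at least $c\mu p/N$. Our aim is to compute the minimax risk with an error of smaller order than this lower bound.

Several neighbouring problems have been studied. Rates for smooth boundaries are given by Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). For real signals in Gaussian noise with a given number of jumps on a graph of bounded degree, Fan and Guan (2018) found the order of the minimax quadratic risk. For two-valued signals, Yu *et al.* (2022) gave upper and lower bounds on the number of misclassified vertices which differ by a logarithm. Total variation methods on grids are treated by Hütter and Rigollet (2016), Sadhanala *et al.* (2016) and Zhang (2026). The lower bound of Sadhanala *et al.* and the wavelet estimates of Cohen *et al.* (1999) already suggest the order $N^{-1}\sqrt{\log N}$ for our problem. These results concern orders of magnitude. We know of no earlier expansion of the minimax risk beyond the leading term for images with a short boundary.

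In Section 2 we state the main result, Theorem 2.2. It expresses the minimax risk through a maximum over one integer parameter. For fixed $0<p<1/2$ and $\mu>8$ it gives the three-term expansion of Corollary 2.4. Theorem 2.5 shows that the power of the logarithm in its remainder is exact.

In Section 3 we bound the number of corners of an image by its isoperimetric excess. In Section 4 we define an estimator whose errors are of two kinds: those caused by overlooked small regions, and those which can be charged to corners. Section 5 contains the proofs.

Some of the ideas we use are known. The lower bounds rest on a sparse product prior, as in work on Hamming loss by Butucea *et al.* (2018) and Abraham *et al.* (2024). The least favourable signal lies slightly below the detection threshold, as it does for sparse normal means (Johnstone 1994). The plan of testing for homogeneity first, and using a local estimator where the test is undecided, comes from Götze and Zalesky (1996). Our test is a scan statistic (see Arias-Castro *et al.* 2011) with a complexity penalty in the manner of Barron *et al.* (1999). Our local estimator is an edge preserving filter in the spirit of Nagao and Matsuyama (1979).

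## 2. The minimax risk for images with regular boundaries

We measure lengths in pixels and distances in the maximum norm. Put $Q=\{1,\dots,N\}^2$, $C(m)=\{-m,\dots,m\}^2$ and $C=C(1)$. An image is a set $A\subset Q$, or equivalently its indicator $f$ on $\mathbb Z^2$. Pixels of $A$ are black (colour 1), and all others are white (colour 0). The boundary of $A$ is
$$\eth A=\{z\in\mathbb Z^2:\ z+C \text{ meets both } A \text{ and } \mathbb Z^2\setminus A\}.$$
For example, $|\eth Q|=8N$ for $N\ge2$.

**Definition 2.1** (Götze and Zalesky 1996). The isoperimetric ratio of a non-empty image is $I(A)=|\eth A|/\sqrt{|A|}$. The class $\mathcal F_\mu$ consists of the non-empty images $A\subset Q$ with $I(A)<\mu$.

This class is empty for $\mu\le8$ by Proposition 3.2 below, so we assume $\mu>8$.

Fix $0<p<1/2$. We observe
$$Y_z=f_z+(1-2f_z)\xi_z,\qquad z\in Q,$$
where the $\xi_z\in\{0,1\}$ are independent and $\mathbf P\{\xi_z=1\}=p_z\le p$. The risk of a binary estimator and the minimax risk are
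$$R(f,\widehat f)=N^{-2}\sum_{z\in Q}\mathbf P\{\widehat f_z\ne f_z\},\qquad R_N(\mu)=\inf_{\widehat f}\sup_{f\in\mathcal F_\mu}R(f,\widehat f).$$
In the definition of $R_N(\mu)$ we take $p_z=p$ for all $z$. Our upper bounds hold for arbitrary $0\le p_z\le p$. Hence the results are unchanged if the supremum is also taken over all such $(p_z)$.

The symbols $c,c_1,c_2$ denote positive constants which depend only on $p$ and may change from line to line. Write
$$\varepsilon=1-2p,\qquad \theta=\log\frac{1-p}{p},\qquad D=\varepsilon\theta,\qquad \sigma=\frac{2\sqrt{p(1-p)}}{\varepsilon}.$$
Let $\xi_1,\xi_2,\dots$ be independent Bernoulli variables with parameter $p$. For integers $a\ge1$ put
$$\Lambda_a=\theta\sum_{i=1}^a(1-2\xi_i),\qquad \pi_a(t)=\mathbf P\{\Lambda_a\le t\},\qquad \beta(a)=4\lceil2\sqrt a\,\rceil,$$
and define
$$\rho(\lambda)=\max_{a\ge1}\frac{a\,\pi_a(\lambda)}{\beta(a)}.\tag{2.1}$$
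The maximum exists because $\pi_a(\lambda)$ decreases exponentially as $a\to\infty$.

**Theorem 2.2.** *For every $0<p<1/2$ there is a number $\lambda_p$ with the following property. If $\mu>8$ and $\lambda=\log(N/\mu)\ge\lambda_p$, then*
$$-c\,\mu\,\frac{\log\lambda}{\lambda^{1/2}}\ \le\ N R_N(\mu)-(\mu-8)\,\rho(\lambda)\ \le\ c\,\mu\,\frac{\log^2\lambda}{\lambda^{1/4}}.\tag{2.2}$$

Here $\mu$ may grow with $N$. The formula has a simple interpretation. A nearly least favourable image is the black square $Q$ with many small white holes. Its outline uses $8N$ boundary pixels, which leaves about $(\mu-8)N$ for the holes. A hole of area $a$ costs $\beta(a)$ boundary pixels. Its log-likelihood ratio is distributed as $\Lambda_a$, and it is overlooked with probability about $\pi_a(\lambda)$.

Let $\|x\|$ denote the distance from $x$ to the nearest integer, and put
$$x_\lambda=2\sqrt{\lambda/D}-\sigma\sqrt{\log\lambda}.$$

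**Proposition 2.3.** *Let $p$ be fixed and $\lambda\to\infty$. Then*
$$16\,\rho(\lambda)=x_\lambda-\|x_\lambda\|+o(1).$$
*Every maximizer $a$ in (2.1) satisfies $16\rho(\lambda)\le2\sqrt a\le x_\lambda+o(1)$.*

**Corollary 2.4.** *For fixed $0<p<1/2$ and $\mu>8$, as $N\to\infty$,*
$$R_N(\mu)=\frac{\mu-8}{8N}\left(\sqrt{\frac{\log N}{D}}-\frac{\sqrt{p(1-p)}}{1-2p}\sqrt{\log\log N}-\frac{\|x_{\log N}\|}{2}+o(1)\right).\tag{2.3}$$

The sequence $x_{\log N}$ tends to infinity and its increments tend to zero. Hence every point of $[0,1/2]$ is a limit point of $\|x_{\log N}\|$, and the third term in (2.3) cannot be replaced by a constant.

It also follows that no estimator has risk $O(1/N)$ uniformly on $\mathcal F_\mu$. The abstract of Götze and Zalesky (1996) says that their hierarchical estimators reach their lower bound. This cannot hold uniformly on the class.

The next result shows that the upper bound in (2.2) is exact up to the factor $\log^2\lambda$.

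**Theorem 2.5.** *Fix $0<p<1/2$ and $\mu>8$, and put $\lambda=\log(N/\mu)$. For all sufficiently large $N$ such that the fractional part of $x_\lambda$ lies in $[2/3,5/6]$,*
$$NR_N(\mu)-(\mu-8)\rho(\lambda)\ge c\,(\mu-8)\,\lambda^{-1/4}.$$
*There are infinitely many such $N$.*

## 3. Corners and isoperimetric ratios

All rectangles below have sides parallel to the axes. A binary function on a rectangle is called *striped* if it is constant along every row or constant along every column.

**Definition 3.1.** A *corner* of $K\subset\mathbb Z^2$ is a $2\times2$ square of pixels on which the indicator of $K$ is not striped. For finite $K$, let $\kappa(K)$ be the number of corners, and define the *isoperimetric excess*
$$\Delta(K)=|\eth K|-8\sqrt{|K|}.$$

A set and its complement have the same corners. Every pixel of a corner belongs to $\eth K$, so $\kappa(K)\le|\eth K|$.

**Proposition 3.2.** *Let $K\subset\mathbb Z^2$ be finite.*

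(i) $\Delta(K)\ge0$.

(ii) *If $|\eth K|\ge64$, then $\beta(a')\le|\eth K|$ for all integers $1\le a'\le|K|-3$.*

(iii) $\kappa(K)\le16+40\sqrt{|\eth K|\,\Delta(K)}$.

Part (ii) is an analogue for $\eth$ of the formula $2\lceil2\sqrt a\,\rceil$ for the least edge perimeter of $a$ cells (Harary and Harborth 1976). Part (iii) is a stability estimate. For related estimates, which control the distance to an optimal shape, see Kloeckner (2009) and Barber *et al.* (2020). Corners are the non-zero mixed differences of an image, which Ortelli and van de Geer (2020) also use to measure complexity.

**Proposition 3.3.** *Let $K\subset\mathbb Z^2$, and let $T$ be a rectangle which contains $\kappa_T$ corners of $K$.*

(i) *If $\kappa_T=0$, the indicator of $K$ is striped on $T$.*

(ii) *If $K$ contains no complete row or column of $T$, then $K\cap T$ is a disjoint union of at most $2\kappa_T$ rectangles.*

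*In particular, a finite set $K$ is a disjoint union of at most $2\kappa(K)$ rectangles.*

## 4. A two-stage threshold estimator

The estimator depends on $p$ and on a large parameter $\lambda$. Put
$$\omega=\log\lambda,\qquad n=\lceil16\lambda/\varepsilon^2\rceil,\qquad k_*=\lceil n/\omega^2\rceil,\qquad m=\lceil4\omega/\varepsilon^2\rceil,\qquad W_z=z+C(6n).$$
Outside $Q$ we set $Y_z=0$. This extends the model to $\mathbb Z^2$, with $p_z=0$ outside $Q$.

For a colour $\chi\in\{0,1\}$ and a finite set $S$, let
$$\Lambda^\chi(S)=\theta\sum_{y\in S}\bigl(2\,\mathbf I\{Y_y=\chi\}-1\bigr).$$
We say that $\chi$ is *confirmed at $z$* if, for some $1\le k\le k_*$, there are $k$ disjoint rectangles in $W_z$ whose union $S$ satisfies
$$\Lambda^\chi(S)>\lambda+6k\omega.\tag{4.1}$$

Next, choose a striped function on $z+C(m)$ which is closest to $Y$ in Hamming distance, breaking ties by a fixed rule. Let $\widetilde f_z$ be its value at $z$. To compute it, one takes the majority in every row, then the majority in every column, and keeps the better of the two fits.

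**Definition 4.1.** If exactly one colour is confirmed at $z$, let $\widehat f_{\lambda,z}$ be that colour. Otherwise let $\widehat f_{\lambda,z}=\widetilde f_z$.

The following bound holds for every image.

**Theorem 4.2.** *Let $0<p<1/2$, let $\lambda\ge\lambda_p$, and put $\delta=\lambda^{-1/4}\log^2\lambda$. For all $N$, all $A\subset Q$ and all error probabilities $0\le p_z\le p$,*
$$N^2R(f,\widehat f_\lambda)\le\rho(\lambda)\,\Delta(A)+c\,\bigl(\delta\,|\eth A|+\lambda^2\bigr)+2N^2e^{-\lambda}/\lambda.\tag{4.2}$$

The main term contains the excess $\Delta(A)$ instead of $|\eth A|$. This is the source of the factor $\mu-8$.

**Corollary 4.3.** *Fix $0<p<1/2$. The estimator $\widehat f_{\log N}$ can be computed in $N^{2+o(1)}$ operations. For every fixed $\mu>8$, its maximal risk on $\mathcal F_\mu$ has the expansion (2.3).*

The operation count is asymptotic, and we do not claim that the exhaustive search in (4.1) is practical for moderate $N$.

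## 5. Proofs.

Throughout, $\lambda$ is sufficiently large in terms of $p$, and $\omega=\log\lambda$. We write $\rho=\rho(\lambda)$. We use two classical results.

**Lemma 5.1.** (i) (Hoeffding 1963) *If $X$ is a sum of $a$ independent variables, each taking values in an interval of length $\ell$, then $\mathbf P\{X-\mathbf EX\ge y\}\le\exp\{-2y^2/(a\ell^2)\}$ for $y\ge0$.*

(ii) (Cramér; see Petrov 1975, Chapter VIII) *If $X$ is a sum of $a$ independent copies of a fixed bounded non-degenerate variable, then*
$$\mathbf P\{X-\mathbf EX>t\sqrt{\operatorname{Var}X}\}=(1-\Phi(t))(1+o(1))$$
*as $a\to\infty$, uniformly in $0\le t\le a^{1/7}$. Here $\Phi$ is the standard normal distribution function.*

The variable $\Lambda_a$ has mean $aD$ and variance $a\sigma^2D^2$. By Lemma 5.1(i),
$$\pi_a(aD-y)\le\exp\{-y^2/(2a\theta^2)\},\qquad y\ge0.\tag{5.1}$$
For $h>0$ put $d(h)=\lceil16h/\varepsilon^2\rceil$. Since $D\ge2\varepsilon^2$, the choice $y=aD/2$ gives
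$$\pi_a(2h)\le e^{-2h}\qquad\text{for }a\ge d(h).\tag{5.2}$$
Splitting off $d(h)$ summands of $\Lambda_a$, we obtain for all real $t$
$$\pi_a(t+h)\le\pi_{a-d(h)}(t)+e^{-2h}\qquad\text{for }a>d(h).\tag{5.3}$$

*Proof of Proposition 2.3.* Write $x=2\sqrt a$, $g(x)=x^2/\lceil x\rceil$ and $\psi(x)=x-\|x\|$. Then $16\rho=\max_a g(x)\pi_a(\lambda)$ and $g(x)\le x$. In particular, a maximizer satisfies $x\ge16\rho$.

The function $\psi(x)=\max\{\lfloor x\rfloor,2x-\lceil x\rceil\}$ is non-decreasing and Lipschitz. On each interval $(i-1,i]$ we have $g(x)=2x-i+O(1/i)$, and the points $2\sqrt a$ have spacing $O(1/i)$. Consequently, as $X\to\infty$,
$$\max_{a:\,2\sqrt a\le X}g(2\sqrt a)=\psi(X)+O(1/X),\tag{5.4}$$
and this maximum is attained at a point $2\sqrt a\ge X-2$.

Put $x_*=2\sqrt{\lambda/D}$. The standardized threshold is
$$t_a=\frac{\lambda-aD}{\sigma D\sqrt a}=\frac{x_*^2-x^2}{2\sigma x}.$$
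Uniformly for $x_\lambda-3\le x\le x_*$ we have $t_a=\sqrt\omega-(x-x_\lambda)/\sigma+o(1)$.

Fix $0<\eta<1$. If $x_\lambda-3\le x\le x_\lambda-\eta$, then $t_a\ge\sqrt\omega$. Lemma 5.1(ii) gives $1-\pi_a(\lambda)\le c(\lambda\omega)^{-1/2}$, so $x(1-\pi_a(\lambda))=o(1)$. By (5.4),
$$16\rho\ge\psi(x_\lambda-\eta)-o(1).\tag{5.5}$$

We claim that $x\pi_a(\lambda)\le x_\lambda-2$ whenever $x\ge x_\lambda+\eta$ and $\lambda$ is large in terms of $\eta$.

If $x_\lambda+\eta\le x\le x_*$, then $0\le t_a\le\sqrt\omega-\eta/(2\sigma)$. Lemma 5.1(ii) now gives
$$1-\pi_a(\lambda)\ge c(\lambda\omega)^{-1/2}e^{\eta\sqrt\omega/(2\sigma)}\ge\omega^2\lambda^{-1/2}.$$
If $x_*<x\le x_*+\omega$, then $1-\pi_a(\lambda)\ge1/3$ by the central limit theorem. In both cases
$$x\pi_a(\lambda)\le(x_*+\omega)(1-\omega^2\lambda^{-1/2})\le x_\lambda-2.$$
If $x>x_*+\omega$, then (5.1) gives $x\pi_a(\lambda)\le x\exp\{-c(x-x_*)^2\}\le1$. This proves the claim.

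The right side of (5.5) exceeds $x_\lambda-2$. Hence every maximizer has $x<x_\lambda+\eta$, and (5.4) gives $16\rho\le\psi(x_\lambda+\eta)+o(1)$. Let $\eta\to0$. $\square$

In particular, $\rho$ is of order $\sqrt\lambda$, and every maximizer $a$ is of order $\lambda$ and satisfies $\pi_a(\lambda)\to1$.

*Proof of Proposition 3.2.* We may assume that $K\ne\varnothing$. Write $a=|K|$, $b=|\eth K|$, $\Delta=\Delta(K)$ and $K^-=\{z:z+C\subset K\}$. Then $b=b_++b_-$, where
$$b_+=|K+C|-a,\qquad b_-=a-|K^-|.$$
Suppose that $K$ meets $u$ columns and $v$ rows, so that $uv\ge a$. A *run* is a maximal interval of $K$ in a row or a column. Let $r$ and $r'$ be the numbers of horizontal and vertical runs.

(i) Thicken $K$ by one pixel to the left and to the right. This adds at least $2v+(r-v)$ pixels, and the new set meets at least $u+2$ columns. Thickening it vertically adds at least $2(u+2)$ more. Thus
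$$b_+\ge2(u+v)+4+(r-v)\ge4\sqrt a+4.\tag{5.6}$$
If $K^-\ne\varnothing$, apply (5.6) to $K^-$. Since $K^-+C\subset K$, we get $\sqrt a\ge\sqrt{|K^-|}+2$, and hence $b_-\ge4\sqrt a-4$. The last inequality also holds if $K^-=\varnothing$, because then $b_-=a$. Adding, we obtain
$$\Delta\ge2(u+v-2\sqrt a)+(r-v)\ge0.\tag{5.7}$$
By symmetry, (5.7) also holds with $r'-u$ in place of $r-v$.

(ii) Put $J=\lfloor b/4\rfloor\ge16$. It suffices to show that $a\le J^2/4+3$, since then $\lceil2\sqrt{a'}\rceil\le J$.

If $K^-=\varnothing$, then $a\le b\le4J+3\le J^2/4+3$. Otherwise let $K^-$ meet $u^-$ columns and $v^-$ rows, and put $j=u^-+v^-+4$. We have $u\ge u^-+2$ and $v\ge v^-+2$. Applying (5.6) to $K$ and to $K^-$ gives $b_+\ge2j+4$ and $b_-\ge2j-4$. Hence $j\le J$, and
$$a=|K^-|+b-b_+\le\frac{(j-4)^2}4+b-2j-4=\frac{j^2}4-4j+b\le\frac{J^2}4-4J+b\le\frac{J^2}4+3.$$
The second inequality uses $j+J\ge16$.

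(iii) Put $y=\sqrt{b\Delta}\ge\Delta$ and $k=\lfloor y\rfloor+1$. By (5.7),
$$r-v\le\Delta,\qquad r'-u\le\Delta,\qquad uv-a\le(\sqrt a+\Delta/4)^2-a=y^2/16.$$
Call a non-empty row of $K$ *good* if it is a single run which misses fewer than $k$ of the $u$ occupied columns. Call the other non-empty rows *bad*. There are at most $\Delta+(uv-a)/k\le\Delta+y/16$ bad rows.

A good row begins in one of the first $k$ occupied columns and ends in one of the last $k$. Therefore, if two consecutive rows differ and neither is bad, they differ in one of these at most $2k$ columns. These columns contain at most $2k+\Delta$ vertical runs, each with two ends. So the total number $P$ of pairs of consecutive rows which differ satisfies
$$P\le4k+2\Delta+2(\Delta+y/16)\le4+9y.$$
Every corner lies in such a pair and straddles an end of a horizontal run. A pair of rows with $r_1$ and $r_2$ runs thus contains at most $2(r_1+r_2)$ corners. Summing over the pairs gives $\kappa(K)\le4P+4(r-v)\le16+40y$. $\square$

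*Proof of Proposition 3.3.* (i) All mixed differences of the indicator vanish on $T$, so it has the form $g_1(i)+g_2(j)$ there. If neither $g_1$ nor $g_2$ were constant, it would take at least three values.

(ii) Split each row of $K\cap T$ into runs. Stack identical runs in consecutive rows into maximal rectangles, and let $\Pi$ be one of these. It does not have the full height of $T$. Hence some row of $T$ lies immediately above or below $\Pi$, and in that row the horizontal range of $\Pi$ is not a run.

Consider the strip formed by this row and the adjacent row of $\Pi$, over the columns of $\Pi$ and their immediate neighbours in $T$. The two rows of the strip differ. The row through $\Pi$ is not constant, since $\Pi$ does not have the full width of $T$. By (i) the strip contains a corner, and this corner meets $\Pi$. A corner meets at most two of the rectangles, one in each of its rows. This proves (ii).

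For the last assertion take $T\supset K+C$. $\square$

*Proof of Theorem 4.2.* By Definition 4.1, an error at $z$ implies one of the events
$$E_z=\{f_z\text{ is not confirmed at }z\},\qquad E_z'=\{1-f_z\text{ is confirmed at }z,\ \widetilde f_z\ne f_z\}.$$

*Step 1. The events $E_z'$.* Suppose that $f$ is constant on $W_z$, and let $\chi=1-f_z$. Since $p_ye^\theta+(1-p_y)e^{-\theta}\le1$, we have $\mathbf E\exp\Lambda^\chi(S)\le1$ for every $S\subset W_z$. The window contains at most $c\lambda^4$ rectangles. By Markov's inequality,
$$\mathbf P(E_z')\le\sum_{k\ge1}(c\lambda^4)^ke^{-\lambda}\lambda^{-6k}\le e^{-\lambda}/\lambda.$$

For every other $z$ the window $W_z$ meets $\eth A$, so there are at most $c\lambda^2|\eth A|$ such pixels. Put $M=2m+1$. For at most $M^2\kappa(A)$ of them, the square $z+C(m)$ contains a corner of $A$.

For the remaining pixels, $f$ is striped on $z+C(m)$ by Proposition 3.3(i). Say that it is constant along rows. By Lemma 5.1(i), a function at Hamming distance $\ell$ from $f$ fits $Y$ at least as well as $f$ with probability at most $e^{-\varepsilon^2\ell/2}$. The striped functions other than $f$ are of two types.

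- Those constant along rows differ from $f$ in $k\ge1$ rows. For each $k$ there are at most $M^k$ of them, and they have $\ell=kM$.
- The others are constant along columns, and their rarer colour occupies $k\ge1$ columns. For each $k$ there are at most $2M^k$ of them, and they have $\ell\ge kM$.

Since $e^{-\varepsilon^2M/2}\le\lambda^{-4}$, it follows that
$$\mathbf P\{\widetilde f_z\ne f_z\}\le3\sum_{k\ge1}(M\lambda^{-4})^k\le\lambda^{-3}.$$
Altogether,
$$\sum_{z\in Q}\mathbf P(E_z')\le N^2e^{-\lambda}/\lambda+c|\eth A|/\lambda+c\,\omega^2\kappa(A).\tag{5.8}$$

*Step 2. Rich pixels.* Call $z$ *rich* if $z+C(3n)$ contains at least $n$ pixels of colour $f_z$, and *poor* otherwise. Since $p_y\le p$, for any set $S$ on which $f\equiv\chi$ we have
$$\mathbf P\{\Lambda^\chi(S)\le t\}\le\pi_{|S|}(t).\tag{5.9}$$
Note that $6k_*\omega\le\lambda$ and $n=d(\lambda)$. By (5.2) and (5.9), $\mathbf P(E_z)\le e^{-2\lambda}$ whenever $W_z$ contains at most $k_*$ disjoint rectangles of colour $f_z$ with total area at least $n$.

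Tile $\mathbb Z^2$ by squares $T$ of side $3n$, and put $T^+=T+C(3n)$. For $z\in T$ we have $z+C(3n)\subset T^+\subset W_z$. Suppose that $T$ contains a rich pixel of colour $\chi$. Let $S$ be the set of pixels of this colour in $T^+$, so that $|S|\ge n$.

If $S$ contains a complete row or column of $T^+$, this is a single rectangle of area at least $n$. Otherwise Proposition 3.3(ii) splits $S$ into $k\le2\kappa_{T^+}$ rectangles. If $|S|\ge k\omega^2$, the $\min\{k,k_*\}$ largest of them have total area at least $n$. In either of these cases, $\mathbf P(E_z)\le e^{-2\lambda}$ for all $z\in T$ of colour $\chi$.

In the remaining case $T$ has fewer than $2\omega^2\kappa_{T^+}$ pixels of colour $\chi$. Each corner lies in at most nine of the squares $T^+$. Summing over $T$ and $\chi$, we obtain
$$\sum_{z\in Q,\ z\text{ rich}}\mathbf P(E_z)\le N^2e^{-2\lambda}+36\,\omega^2\kappa(A).\tag{5.10}$$

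*Step 3. Islands.* Join two pixels of $\mathbb Z^2$ if they have the same colour and are at distance at most 2. A connected component which contains a poor pixel is called an *island*.

An island has fewer than $n$ pixels. Otherwise it would contain a connected set of $n$ pixels including the poor pixel $z$, and this set would lie in $z+C(2n)$. Thus an island has diameter at most $2(n-2)$ and lies in $W_z$ for each of its pixels $z$. Being finite, it also lies in $Q$.

Distinct islands are at distance at least 3. For islands of the same colour this holds by definition. Suppose that a black and a white island were at distance at most 2. Then there would be a black poor pixel and a white poor pixel at distance less than $4n$. The translates of $C(3n)$ centred at them would share more than $4n^2$ pixels. But fewer than $n$ of these are black and fewer than $n$ are white, a contradiction.

Let $K_1,K_2,\dots$ be the islands, and put $a_i=|K_i|$, $b_i=|\eth K_i|$ and $\kappa_i=\kappa(K_i)$. Let $B$ be the image obtained from $A$ by inverting the colour of every island.

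Every pixel outside $K_i$ and within distance 2 of it has the opposite colour and belongs to no island. Consider a $2\times2$ or $3\times3$ square which meets $K_i$. It meets no other island, $B$ is constant on it, and $A$ coincides on it with $K_i$ or with the complement of $K_i$. On a square which meets no island, $A$ coincides with $B$. Therefore
$$|\eth A|=|\eth B|+\sum_ib_i,\qquad\kappa(A)=\kappa(B)+\sum_i\kappa_i.\tag{5.11}$$

By Proposition 3.3, $K_i$ is a disjoint union of at most $2\kappa_i$ rectangles. If $2\kappa_i\le k_*$, we may take $S=K_i$ in (4.1) and apply (5.9). If $2\kappa_i>k_*$, then $a_i<n<2\omega^2\kappa_i$. In both cases
$$\sum_{z\in K_i}\mathbf P(E_z)\le a_i\pi_{a_i}(\lambda+12\omega\kappa_i)+2\omega^2\kappa_i.$$
Combining this with (5.8), (5.10) and (5.11), we get
$$N^2R(f,\widehat f_\lambda)\le\sum_iF_i+c\,\omega^2\kappa(B)+c|\eth A|/\lambda+2N^2e^{-\lambda}/\lambda,\tag{5.12}$$
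where
$$F_i=a_i\pi_{a_i}(\lambda+12\omega\kappa_i)+c\,\omega^2\kappa_i.$$

*Step 4. The contribution of one island.* We show that
$$F_i\le(\rho+c\delta)\,b_i.\tag{5.13}$$
Drop the index $i$ and let $\Delta=b-8\sqrt a$.

If $b<\rho$, then $a\le b^2/64\le\rho b/64$ and $\kappa\le b$. So $F\le\rho b/64+c\omega^2b\le\rho b$.

Now let $b\ge\rho$, so that $b\ge64$. Put $h=12\omega\kappa$ and $d=d(h)$. Since $\kappa\ge1$, we have $3\le d\le c\omega\kappa$ and $ae^{-2h}\le1$. If $a>d$, then (5.3) and (2.1) give
$$a\pi_a(\lambda+h)\le(a-d)\pi_{a-d}(\lambda)+d+1\le\rho\,\beta(a-d)+c\omega\kappa.$$
By Proposition 3.2(ii) and the definition of $\beta$,
$$\beta(a-d)\le\min\{b,\,8\sqrt a+4\}=b-(\Delta-4)_+.$$
If $a\le d$, we simply have $a\pi_a(\lambda+h)\le c\omega\kappa$. In both cases
$$F\le\rho b-\rho(\Delta-4)_++c\,\omega^2\kappa.$$
Proposition 3.2(iii) gives $\kappa\le c\sqrt b+40\sqrt{b(\Delta-4)_+}$. By the inequality between the arithmetic and geometric means,
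$$c\,\omega^2\kappa\le\rho(\Delta-4)_++c_1\omega^2\sqrt b+c_1\omega^4b/\rho.$$
Since $\sqrt b\le b\rho^{-1/2}$ and $\rho$ is of order $\sqrt\lambda$, the last two terms are at most $c\delta b$. This proves (5.13).

*Step 5. Summation.* Applied to $B$, Proposition 3.2(iii) gives in the same way
$$c\,\omega^2\kappa(B)\le\rho\,\Delta(B)+c_1\delta|\eth B|+c_1\omega^2.$$
Insert this and (5.13) into (5.12), and use (5.11). We obtain
$$N^2R(f,\widehat f_\lambda)\le\rho\bigl(|\eth A|-8\sqrt{|B|}\bigr)+c\delta|\eth A|+c\,\omega^2+2N^2e^{-\lambda}/\lambda.$$
It remains to replace $|B|$ by $|A|$. We have $a_i\le\sqrt n\,b_i/8$, and hence $|A|\le|B|+c\sqrt\lambda\,|\eth A|$. Therefore
$$8\rho\bigl(\sqrt{|A|}-\sqrt{|B|}\bigr)\le c\lambda^{3/4}|\eth A|^{1/2}\le\lambda^{-1/4}|\eth A|+c_1\lambda^{7/4},$$
and (4.2) follows. $\square$

Both lower bounds follow from one lemma. Let $\mu>8$ and $\lambda=\log(N/\mu)$. Fix a maximizer $a$ in (2.1), and put
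$$j=\lceil2\sqrt a\,\rceil,\qquad u=\lceil j/2\rceil,\qquad v=\lfloor j/2\rfloor,\qquad U=\{1,\dots,u\}\times\{1,\dots,v\}.$$
Then $j$ is of order $\sqrt\lambda$, $\beta(a)=4j$, and
$$(u-1)v\le(j-1)^2/4<a\le\lfloor j^2/4\rfloor=uv.\tag{5.14}$$
A *diagram* is a subset of $U$ which, together with any pixel, contains all pixels of $U$ whose two coordinates are not larger.

Let $H$ be a random diagram. Let $P_0$ be the law of the observations on $U$ when $U$ is black. Let $P_1$ be their law, averaged over $H$, when $H$ is white and the rest of $U$ is black. Put $\Lambda=\log(P_1(Y)/P_0(Y))$ and
$$G=\frac1{4j}\,\mathbf E\bigl(|H|\,\mathbf I\{\Lambda\le\lambda-\omega\}\bigr),$$
where the expectation refers to the model in which $H$ is white.

**Lemma 5.2.** *For every random diagram $H$ we have $NR_N(\mu)\ge(\mu-8)G-c\mu\lambda^{-1/2}$.*

*Proof.* We first check that every diagram satisfies $|\eth H|\le4j$. The set $H+C$ lies in $U+C$. A pixel of $H+C$ with both coordinates at least 2 belongs to $H+(1,1)$. Hence $|H+C|\le|H|+2j+4$. If a pixel $z\in H$ has both coordinates at least 3, then $z-(1,1)\in H^-$. Hence $|H^-|\ge|H|-2j+4$. Subtracting gives $|\eth H|\le4j$.

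Note that $G\le j/16\le c\sqrt\lambda$. Put $L=(\mu-8-2\mu/\lambda)N$. If $L\le0$, the lemma is trivial, so assume $L>0$.

Place $\nu=\lfloor N/u\rfloor\lfloor N/v\rfloor\ge2N^2/j^2$ disjoint translates of $U$ in $Q$. Start from the black square $Q$. Independently in each translate, with probability $q=L/(4j\nu)$, colour an independent copy of $H$ white. This defines a prior on images $A$. Since $j\le\lambda$, we have $q\le\lambda e^{-\lambda}/8$, and so
$$q/(1-q)\le e^{-(\lambda-\omega)}.$$

The posterior distribution factorizes over the translates. If $\Lambda\le\lambda-\omega$ in a translate, the posterior probability that it contains a hole is at most $1/2$. On this event, black is a Bayes decision for each of its pixels. Consequently, the expected number of errors of any estimator under the prior is at least
$$\nu q\,\mathbf E\bigl(|H|\,\mathbf I\{\Lambda\le\lambda-\omega\}\bigr)=LG.$$

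Let $Z$ be the number of holes. It is binomial with mean $L/(4j)$. Put $t=\mu N/(4j\lambda)$. If $Z\le\mathbf EZ+t$, then
$$|\eth A|\le8N+4jZ\le\mu N(1-1/\lambda),\qquad|A|\ge N^2-uvZ\ge N^2(1-\lambda e^{-\lambda}).$$
Thus $\sqrt{|A|}>N(1-1/\lambda)$, and $A\in\mathcal F_\mu$.

We have $\mathbf EZ\le\lambda t$, $t\ge2N/\lambda^2$ and $\lambda\le\log N$. Bernstein's inequality gives
$$\mathbf P\{Z>\mathbf EZ+t\}\le\exp\Bigl\{-\frac{t^2}{2\mathbf EZ+t}\Bigr\}\le\exp\Bigl\{-\frac{cN}{\log^3N}\Bigr\}\le N^{-2}.$$
An estimator makes at most $N^2$ errors. Hence $N^2R_N(\mu)\ge LG-1$, and the lemma follows from $G\le c\sqrt\lambda$. $\square$

*Proof of Theorem 2.2.* For $A\in\mathcal F_\mu$ we have
$$\Delta(A)\le(\mu-8)\sqrt{|A|}\le(\mu-8)N,\qquad|\eth A|\le\mu N.$$
Moreover, $N^2e^{-\lambda}=\mu N$ and $\lambda^2\le\delta\mu N$. The upper bound in (2.2) now follows from Theorem 4.2.

For the lower bound, let $d=d(\omega)$ and let $H$ be a fixed diagram with $a-d$ pixels. It exists by (5.14). Then $\Lambda$ is distributed as $\Lambda_{a-d}$. By (5.3) with $t=\lambda-\omega$ and $h=\omega$,
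$$G=\frac{(a-d)\,\pi_{a-d}(\lambda-\omega)}{4j}\ge\frac{a\pi_a(\lambda)-d-a\lambda^{-2}}{4j}\ge\rho-c\,\omega\lambda^{-1/2}.$$
Apply Lemma 5.2. $\square$

*Proof of Corollaries 2.4 and 4.3.* For fixed $\mu$ we have $x_{\log(N/\mu)}-x_{\log N}\to0$, and the function $x-\|x\|$ is Lipschitz. So (2.3) follows from Theorem 2.2 and Proposition 2.3.

Theorem 4.2 with $\lambda=\log N$ gives, uniformly on $\mathcal F_\mu$,
$$NR(f,\widehat f_{\log N})\le(\mu-8)\rho(\log N)+o(1).$$
This matches (2.3). At each pixel the test (4.1) examines at most
$$\sum_{k\le k_*}(c\lambda^4)^k=\exp\{O(\lambda/\log\lambda)\}=N^{o(1)}$$
families of rectangles. Each family, and the filter $\widetilde f_z$, can be evaluated in a number of operations polynomial in $\lambda$. $\square$

*Proof of Theorem 2.5.* The idea is to give the holes a random staircase at one corner. This makes them harder to detect without increasing the bound $4j$ on their boundary.

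Let $i=\lfloor x_\lambda\rfloor$. Under the assumption, $x_\lambda-\|x_\lambda\|\ge i+1/3$. Proposition 2.3 gives $i<2\sqrt a\le i+6/7$ for large $N$. Hence $j=i+1$ and $j-2\sqrt a\ge1/7$. Together with (5.14), this yields
$$j/30\le(j^2-1-4a)/4\le uv-a<v.$$

Put $D'=-\frac12\log(1-\varepsilon^2)$. Comparing the power series in $\varepsilon$ shows that $D'<D/2$. Fix $\alpha$, depending only on $p$, with $D'/D<\alpha<1/2$. Let
$$k=\lfloor\sqrt{j/30}\rfloor,\qquad l=\lfloor\alpha k\rfloor,\qquad s=uv-a+l.$$
Then $k$ is of order $\lambda^{1/4}$, and $k^2\le s\le u+k$.

From the right ends of the top $k$ rows of $U$, going downwards, remove
$$s-k(k-1)/2,\quad k-1,\quad k-2,\quad\dots,\quad1$$
pixels. The first of these numbers lies between $k$ and $u$, so the sequence is strictly decreasing. What remains is a diagram $H_0$ with $a-l$ pixels. In each of the $k$ rows, independently and with probability $1/2$, restore the leftmost removed pixel. The result $H$ is always a diagram. Since $\alpha<1/2$, Lemma 5.1(i) gives
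$$\mathbf P\{|H|\ge a+c_1k\}\ge1-e^{-c_2k}.$$

The law $P_1$ is a product measure, under which the observations at the $k$ optional pixels are fair coins. Therefore
$$\Lambda=\Lambda^{0}+\zeta_1+\dots+\zeta_k$$
with independent summands. Here $\Lambda^0$ is distributed as $\Lambda_{a-l}$. Each $\zeta_r$ takes the values $-\log(2p)$ and $-\log(2-2p)$ with equal probabilities, and so has mean $D'$.

Let $\Lambda'$ be an independent copy of $\Lambda_l$. We have $lD-kD'\ge ck$ and $\omega=o(k)$. By Lemma 5.1(i), the inequality $\zeta_1+\dots+\zeta_k\le\Lambda'-\omega$ holds with probability at least $1-e^{-c_2k}$. The sum $\Lambda^0+\Lambda'$ is distributed as $\Lambda_a$. Hence
$$\mathbf P\{\Lambda\le\lambda-\omega\}\ge\pi_a(\lambda)-e^{-c_2k}.$$
Since $\pi_a(\lambda)\to1$, we conclude that
$$G\ge\frac{(a+c_1k)\bigl(\pi_a(\lambda)-2e^{-c_2k}\bigr)}{4j}\ge\rho+c\lambda^{-1/4}.$$
For fixed $\mu>8$, Lemma 5.2 now gives the stated inequality for large $N$.

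Finally, $x_{\log(N/\mu)}$ tends to infinity with increments tending to zero. Its fractional part therefore lies in $[2/3,5/6]$ infinitely often. $\square$
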